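# Subquadratic Feedback Does Not Help in Learning a High-Dimensional Gaussian Linear Model from Compressed Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent holds the inputs of a training sample and receives a rate-limited description of the outputs from an encoder that cannot see the inputs. We ask how much the learner must tell the encoder in order to obtain a better predictor at the same forward rate. We consider linear regression with standard Gaussian inputs, Gaussian noise and a parameter in the unit ball, with dimension $d$ proportional to the sample size $n$. We show that $o(n^2)$ bits of feedback, spread over any number of rounds, leave the asymptotic minimax excess loss unchanged. At any positive forward rate, a feedback rate of $\rho\le1$ per entry of the input matrix lowers this loss by at least $c\rho$ and at most $C\rho^{1/5}$. The order $\rho$ is exact when the noise variance is at least $3/4$ or the forward rate is high. When $d/n$ is subsequently sent to zero, we find the whole trade-off to leading order: $d$ bits of feedback are worth exactly one forward bit.

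## I. Introduction

Suppose that a predictor of an output variable from an input variable must be learned from independent examples, and that the two parts of each example are recorded in different places. The learner has the inputs, while the outputs reach it through a digital channel. This paper gives lower bounds on the excess loss when the learner may also send messages back.

Raginsky [1] introduced the version without feedback as the *Type II* set-up, proved an achievability theorem for it, and left converse theorems and specific predictor classes for future work. He traced the difficulty of this set-up to the encoder's ignorance of the inputs. In his *Type I* set-up, and in the earlier paper [2], the encoder sees them in full. It is therefore natural to try to improve Type II schemes by letting the learner describe the inputs, report its current predictions, or ask adaptive questions.

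We determine how much feedback such an improvement requires in Gaussian linear regression. In fixed dimension, a vanishing fraction of the outputs already gives vanishing excess loss. We therefore depart from the fixed, bounded loss classes of [1] and let $d$ grow in proportion to $n$. The metric entropy of the family is then linear in $n$, just beyond the sublinear range of [1, Thm. 1].

We show that no interactive scheme with $o(n^2)$ bits of feedback does asymptotically better than isotropic quantization followed by binning. In particular, feedback at any finite number of bits per example is useless. The threshold is sharp, since any positive number of bits per *entry* of the input matrix gives a strict gain. The converse must exploit the separation of the two agents, because a third party who saw the whole sample could tell the encoder the best message using only $O(n)$ bits.

Quantization with binning is due to Wyner and Ziv [3]. Kipnis, Reeves and Eldar [4] and Kipnis and Reeves [5] analyzed particular random codes for linear measurements, with an encoder that does not use the matrix. Harbuzova, Ordentlich and Polyanskiy [6] study the opposite asymmetry, in which only the encoder knows a quadratic distortion measure. They note that describing its eigenbasis involves order $n^2$ parameters. Our converse must also exclude protocols that never describe a basis, and interaction is known to help in some Wyner–Ziv problems [7].

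The closest interactive converse is that of Hadar, Liu, Polyanskiy and Shayevitz [8], who estimate one correlation coefficient and charge both directions equally. Dagan, Kur and Shamir [9] prove quadratic communication bounds for linear problems in which whole examples are divided between the agents. In our problem linear communication suffices for learning, and the quadratic cost is that of saving any fixed fraction of the forward bits.

The main new step is to smooth the learner's side of a protocol over the rotation group, and then restore its performance by an exponential change of measure. This makes possible an integration by parts of Schwinger–Dyson type (see, e.g., [10]). We borrow the use of a weak Gaussian observation to reduce posterior correlations from [11], [12]. Our sharper bounds use Fisher information in the manner of [8], [13].

## II. Preliminaries and problem formulation

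Fix $\gamma,\sigma>0$ and let $d/n\to\gamma$. The family $\mathcal P$ consists of the distributions $P_\theta$, $\|\theta\|\le1$, under which the training sample is
$$
Y=X\theta+\sigma W .
$$
Here $X\in\mathbb R^{n\times d}$ and $W\in\mathbb R^n$ have independent standard Gaussian entries. The class $\mathcal F$ consists of the squared losses of the predictors $x\mapsto\langle\hat\theta,x\rangle$ with $\|\hat\theta\|\le1$. The excess loss is therefore $\|\hat\theta-\theta\|^2$. Logarithms are natural and rates are in nats.

In an *interactive Type II scheme*, the encoder holds $Y$ and the learner holds $X$. They may share randomness independent of the data, and they exchange bits one at a time. The past bits and the shared randomness determine who speaks next and when the exchange stops. Each bit is a measurable function of these and of the speaker's data. The learner finally computes $\hat\theta$ from $X$, the shared randomness and the transcript $T$.

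Suppose that in every transcript the encoder sends at most $nR_n$ nats and the learner at most $nd\rho_n$ nats. The scheme *operates at rates* $(R,\rho)$ if $\limsup R_n\le R$ and $\limsup\rho_n\le\rho$. The quantity of interest is
$$
\Delta^*(R,\rho)\triangleq\inf\ \limsup_{n\to\infty}\ \sup_{\|\theta\|\le1}\mathbb E\|\hat\theta-\theta\|^2 ,
$$
where the infimum is over all such schemes. The case $\rho=0$ contains every Type II scheme of [1], and every scheme with $o(n^2)$ bits of feedback. We assume throughout that $R>0$.

Once the shared randomness is fixed, a scheme has two standard properties.

- **(P1)** Each event $\{T=t\}$ has the form $\{X\in B_t,\ Y\in A_t\}$.
- **(P2)** Each $X$ lies in at most $e^{nR_n}$ of the sets $B_t$, and each $Y$ in at most $e^{nd\rho_n}$ of the sets $A_t$. There are at most $e^{nR_n+nd\rho_n}$ transcripts.

## III. Achievability and converse theorems

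We first construct schemes that use one feedback message (Theorem 1). We then prove a converse for all parameter values (Theorem 2), followed by two converses that match the constructions more closely (Theorems 3 and 4).

### A. Notation, preliminaries and assumptions

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Put $G=XX^{\mathsf T}/d$ and $K=\sigma^2I+G$.

The spectral distribution of $G$ converges to the Marchenko–Pastur law $\mathsf m$ [14]. This law has mean $1$, an atom of mass $(1-\gamma)_+$ at zero, and otherwise a positive density on $(\mu_-,\mu_+)$, where $\mu_\pm=(1\pm\gamma^{-1/2})^2$. For $k\le l$, the singular values of an $l\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt l$, except with probability $2e^{-x^2/2}$ [15]. We also use the Donsker–Varadhan inequality
$$
\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f. \tag{1}
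$$

For $s>0$ write $\nu=\sigma^2+1/s$, and define
$$
\mathsf R(s)=\frac12\int\log\big(1+s(\sigma^2+\mu)\big)\,d\mathsf m(\mu),\qquad
\mathsf D(s)=1-\frac1\gamma\int\frac{\mu}{\mu+\nu}\,d\mathsf m(\mu).
$$
Our benchmark is the smooth decreasing function
$$
\Delta^\circ(R)\triangleq\mathsf D(\mathsf R^{-1}(R)).
$$

**In all converse proofs, the scheme is deterministic and $\theta\sim N(0,I/d)$.** To justify this, let $a=1-d^{-1/4}$, and let the encoder replace $Y$ by $\sqrt a\,Y+\sigma\sqrt{1-a}\,W'$, where $W'$ is fresh Gaussian noise. This gives a sample with parameter $\sqrt a\,\theta$, which lies in the unit ball with probability tending to one. Since $\hat\theta$ is bounded, the resulting Bayes risk is at most the original worst-case risk plus $o(1)$. All randomness in the scheme can then be fixed without increasing the Bayes risk.

### B. Schemes with one feedback message

We use binning in a Poisson form, in the spirit of [16].

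**Lemma 1.** *Let $\mathcal B,\mathcal E\subset\mathbb R^k$ have finite positive volume. A sender knows $y$, a receiver knows $\mathcal E$, and both know $\mathcal B$. With shared randomness and $M$ possible messages, the sender can convey $y+Z$, where $Z$ is uniform on $\mathcal B$, with failure probability at most*
$$
\Pr(y+Z\notin\mathcal E)+e^{-k}+\frac{k\,\mathrm{vol}\,\mathcal E}{M\,\mathrm{vol}\,\mathcal B}.
$$

*Proof.* Share a Poisson process of intensity $k/\mathrm{vol}\,\mathcal B$ whose points carry independent uniform labels in $\{1,\dots,M\}$. The set $y+\mathcal B$ contains a point except with probability $e^{-k}$. The sender picks one of its points uniformly and sends the label. The receiver looks for a unique point of $\mathcal E$ with that label. The last term bounds the expected number of competing points. ∎

For a positive definite matrix $S$, define
$$
\mathsf R_n(S)=\frac1{2n}\log\det(I+SK),\qquad
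\mathsf D_n(S)=1-\frac1d\operatorname{tr}G(K+S^{-1})^{-1}.
$$

**Lemma 2.** *Suppose an initial feedback message specifies a matrix $S$ whose conditional law given $X$ depends only on $G$. If $\mathsf R_n(S)\le R'$ and $\mathsf D_n(S)\le\Delta$ with probability tending to one, then excess loss $\Delta$ is achievable at any forward rate $R>R'$.*

*Proof.* Fix a small $\epsilon>0$ and use the following scheme.

- *Encoder:* convey $Y+Z$ by Lemma 1, with $\mathcal B=\{z:z^{\mathsf T}Sz\le n\}$.
- *Learner:* decode with $\mathcal E=\{u:u^{\mathsf T}(K+S^{-1})^{-1}u\le(1+\epsilon)n\}$, and project $d^{-1}X^{\mathsf T}(K+S^{-1})^{-1}(Y+Z)$ onto the unit ball.

The ratio of the two volumes is $(1+\epsilon)^{n/2}e^{n\mathsf R_n(S)}$. By rotation invariance, we may take $\theta$ uniform on a sphere of radius at most one. Given $(X,S)$, the vectors $\theta,W,Z$ are independent and centered, with covariances at most $I/d$, $I$ and $S^{-1}$. The risk of the linear estimate is at most its value at these covariances, which is $\mathsf D_n(S)\le1$.

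Up to scalar factors tending to one in probability, $\theta$ and $Z$ are Gaussian with the same covariance bounds. The law of large numbers for $\chi^2_n$ thus gives $\Pr(Y+Z\notin\mathcal E)\to0$, uniformly in $\|\theta\|$. A decoding failure costs at most $4$. ∎

**Theorem 1.** *(a) There is $c=c(\gamma,\sigma,R)>0$ such that*
$$
\Delta^*(R,\rho)\le\Delta^\circ(R)-c\rho,\qquad 0\le\rho\le1 .
$$
*For $\rho=0$ the schemes use no feedback.*

*(b) For every $\rho\ge0$,*
$$
\limsup_{\gamma\to0}\frac{\Delta^*(R,\rho)}\gamma\le\frac{\sigma^2}{1-e^{-2(R+\rho)}} .
$$

*Proof.* (a) Let $\mathsf R(s)=R$. For $\rho=0$, take $S=s'I$ and let $s'\uparrow s$. For $\rho>0$, write $\lambda=\sigma^2+\mu$ and
$$
f(\mu)=\frac{\lambda}{2(1+s\lambda)},\qquad g(\mu)=\frac{\mu}{\gamma(1+s\lambda)^2},\qquad
m=-\frac{\mathsf D'(s)}{\mathsf R'(s)}=\frac{\int g\,d\mathsf m}{\int f\,d\mathsf m}.
$$
The ratio $g/f$ is a nonconstant rational function that vanishes at zero. Hence $g(\mu_0)>mf(\mu_0)$ for some $\mu_0\in(\mu_-,\mu_+)$.

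Let $\epsilon$ be small, and let $0<p<\mathsf m([\mu_0-\epsilon,\mu_0+\epsilon])$. With probability tending to one, $G$ has $k=\lfloor pn\rfloor$ orthonormal eigenvectors with eigenvalues in this interval. The learner arranges them as an $n\times k$ matrix and sends the nearest point $\hat V$ of an $\epsilon$-net of the operator-norm unit ball. The net can be taken to have at most $(3/\epsilon)^{nk}$ points, so the feedback rate is at most $p\gamma^{-1}\log(3/\epsilon)$.

Take $S=s'I+\epsilon\hat V\hat V^{\mathsf T}$, where $\mathsf R(s')=R-p\epsilon f(\mu_0)-p\epsilon^{3/2}$. The gradients of $\mathsf R_n$ and $\mathsf D_n$ at $sI$ are $f(G)/n$ and $-\gamma g(G)/d$. Near $sI$, their second derivatives in a direction $E$ are $O(\|E\|_F^2/n)$. Therefore, with probability tending to one,
$$
\begin{aligned}
\mathsf R_n(S)&=R-p\epsilon^{3/2}+O(p\epsilon^2)+o(1),\\
\mathsf D_n(S)&=\mathsf D(s)-p\epsilon\,[g(\mu_0)-mf(\mu_0)]+O(p\epsilon^{3/2})+o(1).
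\end{aligned}
$$
The implied constants do not depend on $p$ or $\epsilon$. Fix $\epsilon$ small enough, take $p$ to be a small multiple of $\rho$, and apply Lemma 2.

(b) Suppose $\rho>0$. Choose $q$, $s$ and $s_1>s$ with $\frac12\log(1+1/q)<\rho$ and $\frac12\log(1+s\sigma^2)<R$. Using Lemma 1 with two balls in $\mathbb R^{nd}$, the learner conveys $\tilde X=X+Z'$, where $Z'$ is uniform on the Frobenius ball of radius $\sqrt{qnd}$.

Let $\Pi$ project onto the column space of $\tilde X$, and put $S=s(I-\Pi)+s_1\Pi$. Then
$$
\mathsf R_n(S)\le\mathsf R(s)+\tfrac\gamma2\log(s_1/s)+o(1).
$$
This is below $R$ for small $\gamma$, because $\mathsf R(s)\to\frac12\log(1+s\sigma^2)$ as $\gamma\to0$. With $\nu_1=\sigma^2+1/s_1$, the Woodbury identity gives
$$
\mathsf D_n(S)=\frac1d\operatorname{tr}\Big(I+\frac{X^{\mathsf T}(I-\Pi)X}{d\nu}+\frac{X^{\mathsf T}\Pi X}{d\nu_1}\Big)^{-1}.
$$
Up to a scalar factor tending to one, $Z'/\sqrt q$ is standard Gaussian. Apply the singular value bound to $[X,\ Z'/\sqrt q]$. In operator norm, with probability tending to one,
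$$
X^{\mathsf T}X/n=I+O(\sqrt\gamma),\qquad X^{\mathsf T}\Pi X/n=I/(1+q)+O(\sqrt\gamma).
$$
Lemma 2 now gives
$$
\limsup_{\gamma\to0}\frac{\Delta^*(R,\rho)}{\gamma}\le\Big[\frac q{(1+q)\nu}+\frac1{(1+q)\nu_1}\Big]^{-1}.
$$
Let $q/(1+q)\downarrow e^{-2\rho}$, $\sigma^2/\nu\uparrow1-e^{-2R}$ and $\nu_1\downarrow\sigma^2$. For $\rho=0$, use the same calculation with $\Pi=0$. ∎

### C. Interactive schemes: the general converse

**Theorem 2.** *For all $\gamma,\sigma,R>0$ there is $C=C(\gamma,\sigma,R)$ such that*
$$
\Delta^*(R,\rho)\ge\Delta^\circ(R)-C\rho^{1/5},\qquad\rho\ge0 .
$$
*Together with Theorem 1, this shows that $\Delta^*(R,\rho)=\Delta^\circ(R)$ if and only if $\rho=0$.*

The proof rests on a statement about a Gaussian vector whose eigenbasis is known only to the learner. Fix $\kappa\ge1$, and let $\lambda_i\in[1/\kappa,\kappa]$ and $w_i,s\in[0,\kappa]$. The learner holds a Haar matrix $O\in SO(n)$. The encoder holds $Y=OV$, where $V\sim N(0,\operatorname{diag}\lambda)$ is independent of $O$. The learner outputs $\hat Y(O,T)$. Define
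$$
\mathrm{err}=\frac1n\sum_iw_i\big(O^{\mathsf T}(Y-\hat Y)\big)_i^2,\qquad
r=\frac1{2n}\sum_i\log(1+s\lambda_i),\qquad
\delta=\frac1n\sum_i\frac{w_i\lambda_i}{1+s\lambda_i}.
$$

**Lemma 3.** *There is $C_0=C_0(\kappa)\ge1$ such that the following holds for $0<\beta\le1$ and $n\ge n_0(\kappa,\beta)$. Suppose a deterministic protocol has at most $e^{\beta^5n^2}$ transcripts, and each $O$ lies in at most $e^{n(r-C_0\beta)}$ of the sets $B_t$. Then*
$$
\mathbb E\,\mathrm{err}\ge\delta-C_0\beta .
$$

*Proof.* Constants $C$ depend only on $\kappa$, and not on $C_0$. Put $b_i=1/\lambda_i$ and $\varepsilon_0=\mathbb E\,\mathrm{err}$. We may assume $\varepsilon_0\le\delta$.

The ball $\mathbb B=\{\|y\|^2\le2\kappa n\}$ contains $Y$ with probability tending to one. Project $\hat Y$ onto $\mathbb B$ in the seminorm that defines $\mathrm{err}$, and round it to a fixed Euclidean $1$-net of $\mathbb B$. On $\{Y\in\mathbb B\}$ this increases the error by at most $o(1)$.

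Append the net point to the transcript. This only subdivides the sets $B_t$, and it leaves at most $e^{2\beta^5n^2}$ transcripts. The output is now a function $\hat y_T\in\mathbb B$ of the transcript alone.

*Step 1: smoothing the protocol.* For $i\ne j$, let $L_{ij}$ be the left-invariant vector field on $SO(n)$ that acts on $v=O^{\mathsf T}y$ by
$$
L_{ij}v_i=v_j,\qquad L_{ij}v_j=-v_i,\qquad L_{ij}v_k=0\quad(k\ne i,j).
$$
Put $L_{ii}=0$ and $|\nabla f|^2=\sum_{i<j}(L_{ij}f)^2$. The operator $\mathcal L=\sum_{i<j}L_{ij}^2$ is the Laplacian of a bi-invariant metric, which has nonnegative Ricci curvature. Let
$$
\tau=\beta^2/n,\qquad h_t=e^{\tau\mathcal L}\mathbf 1_{B_t},
$$
discarding null sets $B_t$. Each $h_t$ is smooth and positive.

Hamilton's inequality [17] says that, on a compact manifold with nonnegative Ricci curvature, a solution $0<h\le1$ of the heat equation satisfies $\tau|\nabla\log h|^2\le\log(1/h)$ at time $\tau$. Thus
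$$
|\nabla\log h_t|^2\le n\beta^{-2}\log(1/h_t). \tag{2}
$$

Let $p$ be the density of $V$. By (P1), $\sum_th_t(O)\mathbf 1_{A_t}(y)=1$. Hence $h_t(O)\mathbf 1_{A_t}(y)p(O^{\mathsf T}y)$ is the density of a law $\mathbb P_1$ for $(O,Y,T)$, under which $(O,Y)$ has its original distribution. Define the probability law
$$
d\mathbb Q=\mathcal Z^{-1}\mathbf 1_{\mathbb B}(Y)\,e^{-\beta n\,\mathrm{err}}\,d\mathbb P_1 .
$$
With $x=O^{\mathsf T}(y-\hat y_t)$, put $\phi_t(O,y)=-\frac12\sum b_iv_i^2-\beta\sum w_ix_i^2$. Then
$$
L_{ij}\phi_t=-(b_i-b_j)v_iv_j-2\beta(w_i-w_j)x_ix_j. \tag{3}
$$
Since $L_{ij}(v_iv_j)=v_j^2-v_i^2$, we have $|\nabla\phi_t|\le Cn$ and $|\mathcal L\phi_t|\le Cn^2$ for $y\in\mathbb B$. Jensen's inequality gives $e^{\tau\mathcal L}e^{\phi_t}\ge e^{\phi_t-C\beta^2n}$.

The heat semigroup is symmetric, so in the integral defining $\mathcal Z$ it can be moved from $\mathbf 1_{B_t}$ onto $e^{\phi_t}$. Taking the expectation under the unsmoothed protocol, and using Jensen's inequality again, we get
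$$
\mathcal Z\ge e^{-C\beta^2n}\,\mathbb E\big[\mathbf 1_{\mathbb B}(Y)e^{-\beta n\,\mathrm{err}}\big]\ge e^{-\beta n\varepsilon_0-C\beta^2n}.
$$
Write $\varepsilon_1=\mathbb E_{\mathbb Q}\,\mathrm{err}$ and $\zeta^2=\beta^2+D(\mathbb Q\|\mathbb P_1)/n$. It follows that
$$
\frac{d\mathbb Q}{d\mathbb P_1}\le e^{C\beta n},\qquad
\beta^2\le\zeta^2\le\beta(\varepsilon_0-\varepsilon_1)+C\beta^2. \tag{4}
$$

From now on, $\mathbb E$ and $\|\cdot\|_2$ refer to $\mathbb Q$. The $\mathbb P_1$-mean of $1/h_T(O)$ is at most the number of transcripts. So $\mathbb E[1/h_T]\le e^{3\beta^5n^2}$, and
$$
\mathbb E\big(\log(1/h_T)-3\beta^5n^2\big)_+\le1. \tag{5}
$$

*Step 2: a weak extra observation.* Let $U=\sqrt\alpha\,Y+Z$, where $Z$ is an independent standard Gaussian vector. Write $\langle\cdot\rangle$ for conditional expectation given $(O,T,U)$, and set
$$
e=V-\langle V\rangle,\qquad \Sigma=\langle ee^{\mathsf T}\rangle .
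$$
For a bounded signal in this Gaussian channel, $\frac d{d\alpha}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2$ (see [11], [12]). Since $\operatorname{tr}\Sigma\le2\kappa n$, we can fix $\alpha\in[0,\beta]$ for which the first of the following bounds holds:
$$
\mathbb E\|\Sigma\|_F^2\le Cn/\beta,\qquad
\mathbb E\big[\|\Sigma\|_F^2\,|\nabla\log h_T|^2\big]\le C\beta^2n^4. \tag{6}
$$
The second follows from the first, (2), (5) and $\|\Sigma\|_F\le Cn$.

For a deterministic vector $a$ with entries bounded by $C$, define
$$
M(a)=\frac1n\sum a_i\Sigma_{ii},\qquad
\tilde M(a)=\frac1n\sum a_ie_iV_i,\qquad
\xi_a=\frac1n\sum a_i(V_i^2-\lambda_i).
$$
All three are bounded under $\mathbb Q$. Bernstein's inequality and boundedness on $\mathbb B$ give $\mathbb E_{\mathbb P_1}\exp(n\xi_a^2\mathbf 1_{\mathbb B}(Y)/C)\le C$. By (1), $\|\xi_a\|_2\le C\zeta$. Moreover,
$$
\tilde M(a)-M(a)=\xi_a-\langle\xi_a\rangle-\frac1n\sum a_i\langle V_i\rangle e_i .
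$$
The last term has second moment at most $C\,\mathbb E\|\Sigma\|_F/n=o(1)$. Therefore
$$
\|\tilde M(a)-M(a)\|_2\le C\zeta. \tag{7}
$$

*Step 3: integration by parts.* Given $(T,U)=(t,u)$, the law of $(O,Y)$ is proportional to
$$
h_t(O)\,e^{\phi_t(O,y)}\,dO\,\pi(dy),
$$
where $\pi$ is supported in $\mathbb B$ and does not depend on $O$. This factorization comes from (P1). We have
$$
L_{ij}\int e_ie_j\,e^{\phi_t}\,d\pi=\int\big(e_j^2-e_i^2+e_ie_jL_{ij}\phi_t\big)e^{\phi_t}\,d\pi .
$$
Indeed, $e=O^{\mathsf T}(y-\langle Y\rangle)$, and the terms containing the derivative of $\langle Y\rangle$ are linear in $e$, so they integrate to zero.

Let $\psi(O,T,U)$ be bounded and smooth in $O$, with bounded gradient. Since $\int L_{ij}f\,dO=0$ for smooth $f$,
$$
\mathbb E\Big[\psi\,(\Sigma_{jj}-\Sigma_{ii}+e_ie_jL_{ij}\phi_T)+\Sigma_{ij}\big(\psi L_{ij}\log h_T+L_{ij}\psi\big)\Big]=0. \tag{8}
$$

Take $a_i=w_i/(b_i+s)$, whose average is $\delta$. With vector operations taken entrywise, put
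$$
\begin{aligned}
H&=\delta M(1)-M(a)-M(ab)M(1)+M(a)M(b)\\
&=M(1)\,[\delta-M(w)]-M(a)\,[1-M(b+s)].
\end{aligned}\tag{9}
$$
For any bounded vector $a'$,
$$
L_{ij}M(a')=\frac2n(a'_i-a'_j)\Sigma_{ij}+\operatorname{Cov}\Big(\frac1n\sum_ka'_ke_k^2,\ L_{ij}\phi_T\ \Big|\ O,T,U\Big).
$$
Thus $|\nabla H|\le Cn$.

Use (8) with $\psi=H$, multiply by $a_i/n^2$, and sum over $i,j$. By (3) and (7), the diagonal entries of $\Sigma$ and the first term of (3) together contribute $\|H\|_2^2$, up to an error of $C\zeta\|H\|_2$. The other contributions are bounded as follows.

- The second term of (3) contributes at most $C\beta\|H\|_2$.
- The term with $\log h_T$ contributes at most $C\beta\|H\|_2$, by Cauchy–Schwarz and (6).
- The term with $L_{ij}H$ contributes at most $C\,\mathbb E\|\Sigma\|_F/n=o(1)$.

Since $\zeta\ge\beta$, we conclude that
$$
\|H\|_2\le C\zeta. \tag{10}
$$

*Step 4: the forward rate.* Consider the event
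$$
\mathcal A=\Big\{\sum(b_i+s)e_i^2\le\sum b_iV_i^2\Big\}.
$$
Let $\mathbb P_0$ be the measure with density $h_t(O)p(O^{\mathsf T}y)\varphi(u)$, where $\varphi$ is the standard Gaussian density. By hypothesis, its total mass is at most $e^{n(r-C_0\beta)}$. For fixed $(O,t,u)$, the vector $e$ is a translate of $v$, so
$$
\int_{\mathcal A}p(v)\,dv\le\prod_i\sqrt{\frac{b_i}{2\pi}}\int\exp\Big(-\frac12\sum(b_i+s)e_i^2\Big)dv=e^{-nr}.
$$
Hence $\mathbb P_0(\mathcal A)\le e^{-C_0\beta n}$. By (4),
$$
\frac{d\mathbb Q}{d\mathbb P_0}\le\exp\Big(C\beta n+\frac\alpha2\|Y\|^2+\sqrt\alpha\,Z^{\mathsf T}Y\Big).
$$
This is at most $e^{C_1\beta n}$, for some $C_1=C_1(\kappa)$, with $\mathbb Q$-probability tending to one. If $C_0>C_1$, then $\mathbb Q(\mathcal A)\to0$. Taking conditional expectations gives
$$
M(b+s)\ge1-\eta,\qquad \eta\triangleq|\langle\xi_b\rangle|+C\langle\mathbf 1_{\mathcal A}\rangle,\qquad\|\eta\|_2\le C\zeta .
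$$

When $\eta\le1/2$ we have $M(1)\ge1/(4\kappa)$, and (9) yields
$$
\delta-M(w)\le C(|H|+\eta).
$$
The same bound is trivial when $\eta>1/2$. The conditional mean minimizes squared error, so $\mathbb EM(w)\le\varepsilon_1$. With (10), this gives $\delta-\varepsilon_1\le C\zeta$.

Insert this and $\varepsilon_0\le\delta$ into (4). We obtain $\zeta^2\le C\beta\zeta$, so $\zeta\le C\beta$. Finally, (4) gives $\varepsilon_0\ge\varepsilon_1-C\beta\ge\delta-C\beta$. It remains to choose $C_0$ large enough. ∎

*Proof of Theorem 2.* By rotation invariance we may write $X=O\Xi$, where $\Xi\Xi^{\mathsf T}/d=\operatorname{diag}\mu$ and $O$ is Haar on $SO(n)$ and independent of $\Xi$. Given $\Xi$, we are in the setting of Lemma 3 with $\lambda_i=\sigma^2+\mu_i$.

The posterior mean of $\theta$ given $(X,Y)$ is $d^{-1}\Xi^{\mathsf T}(\operatorname{diag}\lambda)^{-1}V$. By orthogonality,
$$
\mathbb E\big[\|\hat\theta-\theta\|^2\,\big|\,\Xi\big]\ge1-\frac1d\sum_i\frac{\mu_i}{\lambda_i}+\mathbb E[\mathrm{err}\mid\Xi],
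$$
where $\hat Y=\mathbb E[Y\mid X,T]$ and $w_i=n\mu_i/(d\lambda_i^2)$. For these weights, $r=\mathsf R_n(sI)$ and
$$
1-\frac1d\sum_i\frac{\mu_i}{\lambda_i}+\delta=\mathsf D_n(sI).
$$

Choose $\kappa\ge\mathsf R^{-1}(R+1)$ so large that the bounds on $\lambda_i$ and $w_i$ hold with probability tending to one. Suppose $\beta^5>\gamma\rho$ and $2C_0\beta\le1$, and choose $s$ with $\mathsf R(s)=R+2C_0\beta$. By (P2), Lemma 3 applies with probability tending to one over $\Xi$. Thus
$$
\Delta^*(R,\rho)\ge\Delta^\circ(R+2C_0\beta)-C_0\beta .
$$
Let $\beta\downarrow(\gamma\rho)^{1/5}$ and use that $\Delta^\circ$ is Lipschitz on $[R,R+1]$. This proves the claim for small $\rho$. Enlarging $C$ covers the remaining values. ∎

### D. Interactive schemes: sharp bounds

We now compare the forward and feedback rates directly. Define
$$
\Theta=d\,\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^{\mathsf T}\,\big|\,X\big],\qquad
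\Lambda=\operatorname{Cov}(W\mid X,\theta,T).
$$
The Bayes risk is $\Delta_n=\mathbb E\operatorname{tr}\Theta/d$, and $\mathbb E[\Lambda\mid X,\theta]\preceq I$.

By (P1), the conditional law of $W$ is the Gaussian law restricted to $\{X\theta+\sigma W\in A_T\}$. Hence $\Lambda$ *is a function of $(T,X\theta)$ alone*. Let $X_\perp\in\mathbb R^{n\times(d-1)}$ be $X$ multiplied by an orthonormal basis of $\theta^\perp$, and put $G_\perp=X_\perp X_\perp^{\mathsf T}/(d-1)$.

**Lemma 4.** *Every deterministic scheme satisfies the following.*

*(a) $2nR_n\ge-\mathbb E\log\det\Lambda+\max\{0,-\mathbb E\log\det\Theta\}$.*

*(b) $\Theta\succeq J^{-1}$, where $J=I+(d\sigma^2)^{-1}X^{\mathsf T}(I-\mathbb E[\Lambda\mid X])X$.*

*(c) $I(X_\perp;\Lambda)\le nd\rho_n$. Moreover, if $N$ is a positive definite matrix function of $\Lambda$ with $\log\det N$ integrable, then*
$$
\mathbb E\operatorname{tr}G_\perp(N-I)\ge\mathbb E\log\det N-\frac{2nd\rho_n}{d-1}. \tag{11}
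$$

*Proof.* (a) By (P2),
$$
nR_n\ge H(T\mid X)=I(T;\theta\mid X)+I(T;W\mid X,\theta).
$$
Both terms are nonnegative. Bound them below using the Gaussian maximum entropy inequality.

(b) The van Trees inequality [18] bounds the Bayes error matrix below by the inverse of the sum of the prior information matrix and the average Fisher information matrix. Apply it for fixed $X$, where $T$ takes finitely many values with probabilities smooth in $\theta$. The prior information is $dI$. The score is $\sigma^{-1}X^{\mathsf T}\mathbb E[W\mid X,\theta,T]$, and its covariance is given by the law of total covariance.

(c) The matrix $X_\perp$ is standard Gaussian and independent of $(\theta,X\theta,W)$, and this triple determines $Y$. Thus
$$
I(X_\perp;\Lambda)\le I(X_\perp;T\mid\theta,X\theta,W)\le H(T\mid Y)\le nd\rho_n .
$$
Now apply (1) to
$$
f=\frac{d-1}2\big[\log\det N-\operatorname{tr}G_\perp(N-I)\big].
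$$
When $X_\perp$ and $\Lambda$ are independent, $\mathbb Ee^f=1$. This gives (11). ∎

**Theorem 3.** *For all $\gamma,\sigma,R>0$ and $\rho\ge0$,*
$$
\Delta^*(R,\rho)\ge\frac{\gamma\sigma^2}{\gamma\sigma^2+1-e^{-2(R+\rho)}} .
$$
*Consequently,*
$$
\lim_{\gamma\to0}\frac{\Delta^*(R,\rho)}{\gamma}=\frac{\sigma^2}{1-e^{-2(R+\rho)}} .
$$

*Proof.* Take $N=e^{2(R+\rho)}\Lambda$ in (11), and use Lemma 4(a) and $\mathbb E\operatorname{tr}G_\perp=n$. Since $G\succeq\frac{d-1}dG_\perp$, we get
$$
\mathbb E\operatorname{tr}G\Lambda\ge ne^{-2(R+\rho)}-o(n).
$$
By Lemma 4(b) and Jensen's inequality,
$$
\frac1{\Delta_n}\le\frac{\mathbb E\operatorname{tr}J}d=1+\frac{n-\mathbb E\operatorname{tr}G\Lambda}{d\sigma^2}\le1+\frac{1-e^{-2(R+\rho)}}{\gamma\sigma^2}+o(1).
$$
The limit follows from Theorem 1(b). ∎

The two budgets are $nR$ and $nd\rho$, and the limit depends only on $R+\rho$. In this sense $d$ bits of feedback are worth exactly one forward bit, and further rounds add nothing to a single feedback message.

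We next return to fixed $\gamma$ and identify the order of the gain.

**Theorem 4.** *Let $\gamma_*=\min\{\gamma,1/\gamma\}$. Suppose that either*

- *$4\sigma^2\ge\gamma_*+2\sqrt{\gamma_*}$, which holds whenever $\sigma^2\ge3/4$, or*
- *$R$ exceeds a threshold depending on $\gamma$ and $\sigma$.*

*Then there are $c,C>0$, depending on $\gamma,\sigma,R$, such that*
$$
c\rho\le\Delta^\circ(R)-\Delta^*(R,\rho)\le C\rho,\qquad0\le\rho\le1 .
$$

*Proof.* The first inequality is Theorem 1(a). For the second, let $\mathsf R(s)=R$. Either hypothesis implies
$$
\int\frac{\mu(\mu_+-\mu)}{(\nu+\mu)^2}\,d\mathsf m<s\sigma^2. \tag{12}
$$
Indeed, the left side stays bounded as $s\to\infty$. Also, $(\nu+\mu)^2>4\mu/s$, so the left side is less than
$$
\frac s4\int_{\mu>0}(\mu_+-\mu)\,d\mathsf m=\frac s4\big(\gamma_*+2\sqrt{\gamma_*}\big).
$$
By (12), there is $\mu_1>\mu_+$ such that
$$
\omega(\mu)\triangleq\frac{\mu(\mu_1-\mu)}{s\sigma^2(\nu+\mu)^2}\qquad\text{satisfies}\qquad\int\omega\,d\mathsf m=1 .
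$$

Put $\ell=1+\mu_1/\nu$, $\Theta_0=(I+X^{\mathsf T}X/(d\nu))^{-1}$ and $N=s\nu\Lambda$. Concavity of $\log\det$ gives
$$
\ell\operatorname{tr}\Theta-\log\det\Theta\ge d-\log\det\Theta_0+\operatorname{tr}(\ell I-\Theta_0^{-1})\Theta .
$$
When $\|G\|\le\mu_1$, the matrix $\ell I-\Theta_0^{-1}$ is positive semidefinite. On this event we may substitute
$$
\Theta\succeq J^{-1}\succeq2\Theta_0-\Theta_0J\Theta_0,\qquad
J=\Theta_0^{-1}-\frac{X^{\mathsf T}(\mathbb E[N\mid X]-I)X}{s\nu\sigma^2d}.
$$
The complementary event has exponentially small probability. The terms affected are polynomially bounded in $n$ and $\|G\|$, so it contributes $o(1)$ in expectation.

We have $\mathbb E\operatorname{tr}\Theta_0=d\,\mathsf D(s)+o(n)$ and $n\log(s\nu)-\mathbb E\log\det\Theta_0=2nR+o(n)$. Adding Lemma 4(a), we obtain
$$
2nR_n+\ell d\Delta_n\ge2nR+\ell d\,\mathsf D(s)+\mathbb E\big[\operatorname{tr}\omega(G)(N-I)-\log\det N\big]-o(n). \tag{13}
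$$
It remains to bound the last expectation below by $-Cn\rho_n-o(n)$.

A real Lipschitz function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Apply this to $x\mapsto\omega(x^2)$ and the matrix $\left(\begin{smallmatrix}0&\Xi\\ \Xi^{\mathsf T}&0\end{smallmatrix}\right)$. It shows that $\Xi\mapsto\omega(\Xi\Xi^{\mathsf T})$ is Lipschitz. Hence $\Omega\triangleq\omega(G_\perp)$ satisfies $\mathbb E\|\omega(G)-\Omega\|_F=O(1)$. Since $\mathbb E[N\mid X,\theta]\preceq s\nu I$, replacing $\omega(G)$ by $\Omega$ in (13) costs $O(\sqrt n)$. By rotation invariance, $\mathbb E\Omega=(1+o(1))I$.

Choose $\epsilon\in(0,1)$ with $\omega(\mu)\ge\epsilon\mu$ on $[0,\mu_++\epsilon]$. By functional calculus, define $N_1=\min(N,1/\epsilon)$ and $N_2=\max(\epsilon N,1)$. Then $N=N_1N_2$ and $N-N_1=(N_2-I)/\epsilon$. Discarding the event $\|G_\perp\|>\mu_++\epsilon$ as before, and using (11),
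$$
\mathbb E\operatorname{tr}\Omega(N-N_1)\ge\mathbb E\operatorname{tr}G_\perp(N_2-I)-o(1)\ge\mathbb E\log\det N_2-Cn\rho_n-o(1). \tag{14}
$$

An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{u(f-\mathbb Ef)}\le u^2L^2/2$ [19]. So there is a constant $C_2$ such that, for every fixed symmetric $E$,
$$
\log\mathbb E\exp\big(-u\operatorname{tr}(\Omega-\mathbb E\Omega)E\big)\le\frac{C_2u^2\|E\|_F^2}{2n}.
$$
Apply (1) with $E=N_1-I$ and $u=\epsilon^2n/C_2$, using the information bound in Lemma 4(c). This gives
$$
\mathbb E\operatorname{tr}\Omega(N_1-I)\ge\mathbb E\Big[\operatorname{tr}(N_1-I)-\frac{\epsilon^2}2\|N_1-I\|_F^2\Big]-Cn\rho_n-o(n). \tag{15}
$$
The bracket is at least $\log\det N_1$, because $\log x\le x-1-\epsilon^2(x-1)^2/2$ on $(0,1/\epsilon]$. Adding (14) and (15) gives the required bound. Then (13) yields $\liminf\Delta_n\ge\mathsf D(s)-C\rho$. ∎

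We do not know whether the exponent $1/5$ in Theorem 2 can be replaced by $1$ when (12) fails. The exact value of $\Delta^*(R,\rho)$ for fixed $\gamma$ and positive $\rho$ also remains open. The converses use Gaussian inputs and additive Gaussian noise. They make no claim about classification, where a learner can use feedback to request labels near its current decision boundary.
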